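# Target-Following for Two-Sided Semidefinite Programs in Õ(√m) Matrix Steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

In linear programming, an adaptive choice of targets makes the iteration count of an interior-point method depend essentially on the number $m$ of equations alone, even if all variables are bounded on both sides. This article proves the corresponding result for semidefinite programming. Given a feasible point of operator norm at most $1-r$, a deterministic algorithm maximizes $\langle C,X\rangle$ over the $n\times n$ matrices $-I\preceq X\preceq I$ that satisfy $m$ linear equations. It reaches duality gap $\epsilon\|C\|_1$ in $\sqrt m\,\log^{O(1)}(2n/(r\epsilon))$ matrix steps. A matrix step consists of products and eigendecompositions in exact arithmetic, and costs no more than a dense interior-point iteration. By contrast, every self-concordant barrier for the matrix interval has parameter at least $n$. As a consequence, the nuclear norm can be minimized over an $m$-dimensional affine space in such a number of steps. The proof replaces the single target of the V-space approach by a stack of matrix targets, one for each spectral scale.

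**Key words.** target-following methods, weighted analytic centers, semidefinite programming, nuclear norm, Lewis weights, interior-point methods.

**AMS subject classification.** Primary: 90C22, 90C51. Secondary: 90C25, 68Q25.

##1 Introduction

A target-following method tracks the weighted analytic centers that belong to a moving target [11]. Hauser [10] introduced target maps and target directions for self-scaled cones. Notions of weighted centers for semidefinite and symmetric cone programming were developed by Sturm-Zhang [19] and Chua [6, 7]. The resulting algorithms reproduce the $\sqrt n$ iteration bound of the central path [17].

In linear programming, the freedom to choose targets achieves more. Lee and Sidford [14] used Lewis weights to solve problems with $m$ equations and two-sided bounds on all variables in $\tilde O(\sqrt m)$ iterations, by a randomized method. This goes beyond the theory of self-concordant barriers, since the barrier parameter of a box equals its dimension. Here we show that the same phenomenon occurs for matrices.

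Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, and let $L\subset\mathbb S^n$ be a subspace of codimension $m\ge1$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and nuclear norms. Consider the dual pair

$$
\begin{aligned}
\text{(P)}\quad&\max\{\langle C,X\rangle : X\in X^\circ+L,\ -I\preceq X\preceq I\},\\
\text{(D)}\quad&\min\{\|Z\|_1-\langle X^\circ,Z-C\rangle : Z\in C+L^\perp\}.
\end{aligned}
$$

The duality gap of a feasible pair is
$$\delta(X,Z):=\|Z\|_1-\langle X,Z\rangle .$$
Any matrix interval with nonempty interior can be brought to this form by a shift and a congruence.

A *matrix step* is one of the following operations, accompanied by sums and entrywise scalar functions:

- $O(m)$ independent products, eigendecompositions or singular value decompositions of matrices of order at most $n$;
- a product or eigendecomposition of matrices of order $m$;
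- the multiplication of an $m\times n^2$ array by an $m\times m$ matrix, or by the transpose of another such array.

If decompositions are counted as cubic, a matrix step costs $O(mn^3+m^2n^2)$ operations. This is the cost of a dense Nesterov-Todd iteration for a standard semidefinite program with $m$ equations.

**Theorem 1.1.** *Let $0<r,\epsilon\le1$. Suppose that $C\ne0$, a basis of $L^\perp$ and a point $X^\circ$ with $\|X^\circ\|\le 1-r$ are given. Then a deterministic algorithm finds a feasible pair with $\delta(X,Z)\le\epsilon\|C\|_1$ in*
$$O\Big(\sqrt m\,\log^{a}\frac{2n}{r\epsilon}\Big)$$
*matrix steps, where $a$ is an absolute constant.*

**Corollary 1.2.** *The following problems can be solved to additive error $\epsilon\|C\|_1$ in $O(\sqrt m\log^a(2n/\epsilon))$ matrix steps, without a starting point.*

*i) Minimize $\|C-\sum_{i=1}^m y_iA_i\|_1$, for rectangular matrices with at most $n$ rows and columns.*

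*ii) Minimize the sum of the $j$ largest eigenvalues of $C+\sum_{i=1}^m y_iA_i$, where $C,A_i\in\mathbb S^n$, $\operatorname{tr}A_i=0$ and $1\le j<n$.*

Let us compare this with earlier work. Standard interior-point methods need $\tilde O(\sqrt n)$ iterations for (P). The interval has a cube as its diagonal section, so each of its self-concordant barriers has parameter at least $n$ [16, Proposition 2.3.6]. Cutting-plane methods [20, 12] solve (D) with $\tilde O(m)$ successive eigendecompositions.

The closest result is that of Song and Zhang [18], who extended the Lee-Sidford barrier to a linear matrix inequality in $m$ variables, with parameter nearly linear in $m$. It does not give Theorem 1.1, because the usual formulation of (D) as such an inequality takes $m+n(n+1)/2$ variables. In the diagonal case those additional variables decouple. For matrices they do not.

The bound concerns the number of sequential matrix steps in exact arithmetic. The exponent $a$ is large, and we have not tried to reduce it. No claim is made about bit complexity, or about total work compared with cutting-plane methods.

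The main obstacle is the following. A single matrix weight can assign far more importance to an entry that couples a large eigenvalue to a small one than the nuclear norm does. We therefore attach a separate target $W_t$, of norm $\tilde O(t)$, to each shifted slack matrix $S+tI$ (Section 3). In Section 4 these targets define a smooth approximation of the duality gap, with an explicit two-sided quadratic model. Section 5 shows that it can be evaluated in polylogarithmically many matrix steps. Section 6 contains the algorithm.

Several ideas are borrowed. The variational choice of weights follows [14]. The expression $\sum_i B_i\Sigma^{-1}B_i$ behind Definition 3.1 is familiar from robust semidefinite programming [3]. Chua [7] builds weighted barriers from nested faces, and our stack can be seen as a smooth, adaptive relative of this. The inner iterations are related to the box-constrained methods of [8, 1]. Following an auxiliary path to obtain a square-root dependence on the initial error is an idea of Dvurechensky and Nesterov [9].

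Let us conclude this section with notation. For a differentiable function $\phi$ we write
$$D_\phi(x',x):=\phi(x')-\phi(x)-\langle\nabla\phi(x),x'-x\rangle.$$
We fix sufficiently large absolute constants $C_1,C_2,C_3,C_0$, chosen in this order, and put
$$\ell:=C_0\log\frac{2n}{r\epsilon},\quad c:=C_1\ell,\quad t_0:=2^{-\lceil C_2\ell\rceil},\quad q:=\lceil C_3\ell\rceil,\quad K:=\ell^{10}.$$
The set of *scales* is $\mathcal T:=\{t_0,2t_0,4t_0,\dots,1/t_0\}$. It has $k=O(\ell)$ elements, and we put $\eta:=1/(24k^2)$. The letters $t,T$ always denote scales.

We write $x\lesssim y$ if $x\le\ell^{O(1)}y$, and $x\approx y$ if both $x\lesssim y$ and $y\lesssim x$. Implied constants do not depend on $C_0$. We may therefore assume that $n$, $m$, $1/r$, $1/\epsilon$ and all powers of $\ell$ that occur are at most $e^{\ell/100}$.

## 2 Prerequisite results and additional notation

For $A,B\succ0$ let
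$$\mathcal E(A):=\operatorname{tr}(A\log A-A),\qquad D(A\|B):=D_{\mathcal E}(A,B),$$
$$\operatorname{Mix}(A,B):=\mathcal E(A)+\mathcal E(B)-\mathcal E(A+B).$$
The gradient of $\mathcal E$ is $\log A$. Its Hessian form is
$$\mathcal K_A[\Delta]:=\int_0^\infty\|(A+sI)^{-1/2}\Delta(A+sI)^{-1/2}\|_F^2\,ds .$$
With $\mathcal L_AX:=AX+XA$ we also put
$$[\Delta]_A^2:=\langle\Delta,\mathcal L_A^{-1}\Delta\rangle=\max_{X\in\mathbb S^n}\big(2\langle X,\Delta\rangle-2\operatorname{tr}AX^2\big).\tag{2.1}$$
This expression is jointly convex in $(\Delta,A)$.

We use *Klein's principle*: if $\sum_jf_j(a)g_j(b)\ge0$ for all eigenvalues $a$ of $A$ and $b$ of $B$, then $\sum_j\operatorname{tr}f_j(A)g_j(B)\ge0$.

**Proposition 2.1.**

*i) Both $\mathcal K_A[\Delta]$ and $[\Delta]_A^2$ are decreasing and homogeneous of degree $-1$ in $A$. Moreover, $2[\Delta]_A^2\le\mathcal K_A[\Delta]$.*

*ii) $D(\cdot\|\cdot)$ and $\operatorname{Mix}$ are jointly convex, and $\operatorname{Mix}\le0$. For $M\succeq0$ we have $D(M+A\|M+B)\le D(A\|B)$.*

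*iii) $\|A^{1/2}-B^{1/2}\|_F^2\le D(A\|B)$. For symmetric $M$,*
$$D(M^2\|B)\le\big(2+2\log_+(\|M\|\|B^{-1/2}\|)\big)\|M-B^{1/2}\|_F^2 .$$

*iv) For $a_1,\dots,a_n>0$, entrywise multiplication by $\big(a_i/(a_i+a_j)\big)_{ij}$ increases the operator norm by a factor of at most $O(\log 2n)$.*

*Proof.* Part i) follows from the formulas above and the inequality between the logarithmic and arithmetic means. Part ii) follows from the joint convexity and homogeneity of relative entropy [4], the operator monotonicity of the logarithm, and the identity
$$\operatorname{Mix}(A,B)=D(A\|A+B)+D(B\|A+B)-\operatorname{tr}(A+B).$$
Part iii) follows from the scalar case by Klein's principle. For iv), write
$$\frac{a_i}{a_i+a_j}=\int_0^\infty\mathbf 1[a_i>sa_j]\,(1+s)^{-2}ds.$$
Each pattern $\mathbf 1[a_i>sa_j]$ is a submatrix of a triangular pattern of order $2n$, and triangular truncation has norm $O(\log 2n)$ [13]. □

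We endow the positive definite cone with the distance $d(A,B):=\|\log(A^{-1/2}BA^{-1/2})\|_F$; see [5]. A *frame* at $A$ is a matrix $a$ with $aa^{\mathsf T}=A$. The geodesics through $A$ are the curves $ae^{s\Delta}a^{\mathsf T}$, and we express geodesic gradients in the coordinates $\Delta$.

The function $\frac12d^2$ is smooth and jointly geodesically convex. At $A=be^Ub^{\mathsf T}$, in the frame $be^{U/2}$, the function $\frac12d(\cdot,bb^{\mathsf T})^2$ has gradient $U$. Its geodesic Hessian lies between $1$ and $1+\|U\|$.

For a rectangular matrix $N$ and an integer $p\ge1$ let
$$\vartheta_p(N):=\frac1p\log\det\big(I+(NN^{\mathsf T})^p\big),\qquad\pi_p(x):=\frac{x^p}{1+x^p}.$$
Note that $\vartheta_p(N)\le\|N\|_F^2$ and $\pi_p(x)\le\min(x,1)$.

**Lemma 2.2.** *Let $\Pi=\pi_p(NN^{\mathsf T})$ and $\Pi'=\pi_p(N^{\mathsf T}N)$. For symmetric $\Delta,\Delta'$, the function $\varphi(s)=\vartheta_p(e^{-s\Delta/2}Ne^{-s\Delta'/2})$ is convex, and $\varphi'(0)=-\langle\Pi,\Delta\rangle-\langle\Pi',\Delta'\rangle$. If $\|\Delta\|,\|\Delta'\|\le1/(8p)$, then*
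$$\varphi(1)-\varphi(0)-\varphi'(0)\le12p\,(\operatorname{tr}\Pi\Delta^2+\operatorname{tr}\Pi'\Delta'^2).$$

*Proof.* Choose bases in which $\Delta,\Delta'$ are diagonal. Consider $\phi(A,A')=\vartheta_p(e^{-A/2}Ne^{-A'/2})$ on pairs of diagonal matrices. The product of the $j$ largest singular values of the argument is log-convex in $(A,A')$, by the three-lines theorem applied to the $j$-th exterior power. The function $\frac1p\log(1+e^{2pu})$ is convex and increasing. Hence $\phi$ is convex, by weak majorization.

The formula for the first derivative is immediate. In an eigenbasis of $NN^{\mathsf T}$, with eigenvalues $x_i$, the Daleckii-Krein formula [4] gives
$$\nabla^2\phi(0)[(A,0),(A,0)]=\sum_{i,j}\frac{x_i+x_j}2\cdot\frac{\pi_p(x_i)-\pi_p(x_j)}{x_i-x_j}\,A_{ij}^2 .$$
For $x_i\ge x_j$ the coefficient is at most $\frac32p\,\pi_p(x_i)$. This is clear if $x_i\ge2x_j$. Otherwise it follows from $x\pi_p'(x)\le p\pi_p(x)$. The same bound holds on the right-hand side of $N$. Since the Hessian is positive semidefinite, it is therefore bounded by $8p(\operatorname{tr}\Pi A^2+\operatorname{tr}\Pi'A'^2)$.

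This bound holds at every point $(s\Delta,s\Delta')$, with the corresponding matrices $\Pi_s,\Pi_s'$. Put $\mathcal N(s)=\operatorname{tr}\Pi_s\Delta^2+\operatorname{tr}\Pi_s'\Delta'^2$. Then $-\mathcal N'(s)$ is the Hessian of $\phi$ evaluated on $(\Delta,\Delta')$ and $(\Delta^2,\Delta'^2)$. By the Cauchy-Schwarz inequality,
$$|\mathcal N'|\le8p\max(\|\Delta\|,\|\Delta'\|)\,\mathcal N\le\mathcal N.$$
Thus $\varphi''\le8pe\,\mathcal N(0)$ on $[0,1]$. □

To pass from geodesics to straight lines we use the following scalar inequalities. If $\|B\|\le\frac12$ and $\Delta=\log(I+B)$, then
$$\tfrac13B^2\preceq B-\Delta\preceq B^2,\qquad\Delta^2\preceq2B^2.\tag{2.2}$$

Given $S\succeq0$, we write $R_t:=(S+tI)^{-1}$. The next lemma assembles partial bounds at all pairs of scales into one bound relative to $S$.

**Lemma 2.3.** *Let $t_0I\preceq S\preceq t_0^{-1}I$ and $B\in\mathbb S^n$. Suppose that for each pair $t\le T$ there are matrices $0\preceq a,b\preceq I$ with*
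$$\|aR_t^{1/2}BR_T^{1/2}b\|\le\alpha,\qquad\|(I-a)(tR_t)^{1/2}\|\le\eta,\qquad\|(I-b)(TR_T)^{1/2}\|\le\eta .$$
*Then $\|S^{-1/2}BS^{-1/2}\|\le12k^2\alpha$.*

*Proof.* Let $\beta=\|S^{-1/2}BS^{-1/2}\|$ and $N=R_t^{1/2}BR_T^{1/2}$, so that $\|N\|\le\beta$. The identity $N=aNb+(I-a)Nb+N(I-b)$ gives
$$\|\sqrt{tT}\,R_tBR_T\|\le\alpha+2\eta\beta.$$
By transposition this holds for all pairs of scales.

Every eigenvalue of $S$ is within a factor $2$ of some scale. Hence $M:=\sum_ttSR_t^2\succeq\frac29I$. It follows that
$$S^{-1/2}=\sum_tQ_t\sqrt t\,R_t,\qquad Q_t:=M^{-1}S^{1/2}\sqrt t\,R_t,\qquad\|Q_t\|\le\tfrac94.$$
Therefore $\beta\le6k^2(\alpha+2\eta\beta)=6k^2\alpha+\beta/2$. □

## 3 Stacks of targets

Throughout this section $B_1,\dots,B_m$ are orthonormal elements of $\mathbb S^n$, and $B(y):=\sum_iy_iB_i$.

**Definition 3.1.** Let $S\succeq0$. For an $m\times m$ matrix $G\succ0$ and $n\times n$ matrices $\Sigma_{tT}\succ0$, $t\le T$, put
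$$N_{tT}:=R_t^{1/2}\,[B_1,\dots,B_m]\,(G\otimes\Sigma_{tT})^{-1/2},$$
$$\Xi:=\sum_{t\le T}\Big(t\,\vartheta_q(N_{tT})+\frac T2\,d(\Sigma_{tT},S+TI)^2\Big)+\frac1{2q}\,d(G,e^{-q}I)^2 .$$
The *weight potential* is $\Lambda(S):=\min_{G,\Sigma}\Xi$.

By Lemma 2.2, $\Xi$ is jointly geodesically convex if the matrices $S+tI$ are regarded as independent variables. It is smooth, and strongly geodesically convex in $(G,\Sigma)$. Hence the minimizer is unique and depends smoothly on $S$.

Let us write
$$\Sigma_{tT}=R_T^{-1/2}e^{U_{tT}}R_T^{-1/2},\qquad G=e^{U_0-qI}.$$
We use the frames $R_t^{-1/2}$ at $S+tI$, $R_T^{-1/2}e^{U_{tT}/2}$ at $\Sigma_{tT}$, and $G^{1/2}$ at $G$. This changes $N_{tT}$ only by an orthogonal factor on the right. For $u=G^{1/2}y$ we then have
$$N_{tT}(u\otimes I)=R_t^{1/2}B(y)R_T^{1/2}e^{-U_{tT}/2}.\tag{3.1}$$
Let $\Pi_{tT},\Pi_{tT}'$ be the matrices of Lemma 2.2 for $N_{tT}$ and $p=q$.

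Let $\alpha$ range over the index $0$ and the pairs $t\le T$. The gradient of $\Xi$ in the variable with index $\alpha$ is $w_\alpha U_\alpha-M_\alpha$, where
$$w_{tT}=T,\quad M_{tT}=t\operatorname{tr}_m\Pi'_{tT},\qquad w_0=1/q,\quad M_0=\sum_{t\le T}t\operatorname{tr}_n\Pi'_{tT}.\tag{3.2}$$
Here $\operatorname{tr}_m,\operatorname{tr}_n$ are the partial traces on $\mathbb R^m\otimes\mathbb R^n$. In particular $M_\alpha\succeq0$.

**Lemma 3.2.** *Truncating the eigenvalues of all $U_\alpha$ to $[0,2q]$ does not increase $\Xi$. At the minimizer, $0\preceq U_\alpha\preceq2qI$ and $w_\alpha U_\alpha=M_\alpha$. Moreover, $0\le\Lambda\le2qm+1$.*

*Proof.* Changing the eigenvalues of $U_\alpha$ with fixed eigenvectors is a motion along a geodesic. Raising negative eigenvalues to $0$ decreases $\Xi$, because $M_\alpha\succeq0$.

Once all $U_\alpha\succeq0$, the bound $\Pi'\preceq N^{\mathsf T}N$ gives
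$$M_{tT}\preceq me^qT^{-1}e^{-U_{tT}},\qquad M_0\preceq k^2t_0^{-1}e^qe^{-U_0}.$$
By the choice of $C_3$, both bounds imply $M_\alpha\preceq w_\alpha e^{2q}e^{-U_\alpha}$. So the gradient is positive on eigenvectors with eigenvalue at least $2q$, and lowering these eigenvalues to $2q$ decreases $\Xi$.

Finally, for $U_{tT}=0$ and $U_0=2qI$ we have $\Xi\le k^2me^{-q}/t_0+2qm\le 2qm+1$. □

**Definition 3.3.** The *stack of targets* at $S$ consists of the matrices
$$W_t:=t\sum_{T\ge t}\Pi_{tT}+t\sum_{t'\le t}U_{t't},\qquad t\in\mathcal T,$$
evaluated at the minimizer of $\Xi$. We put
$$\Omega:=\sum_tR_t^{1/2}W_tR_t^{1/2},\qquad\tilde B_t:=R_t^{1/2}BR_t^{1/2},\qquad Q[B]:=\sum_t\operatorname{tr}W_t\tilde B_t^2 .$$

Thus $\Omega$ is a sum of matrices $X_t$ with $(S+tI)^{1/2}X_t(S+tI)^{1/2}=W_t$. In the language of [10], $W_t$ is the image of the pair $(X_t,S+tI)$ under a target map. Lemma 3.2 gives $0\preceq W_t\preceq k(1+2q)\,tI$.

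**Proposition 3.4.** *Let $S\succ0$.*

*i) $\Lambda$ is convex, $\nabla\Lambda(S)=-\Omega$, and $\|\Omega\|\lesssim1$.*

*ii) If $\|S^{-1/2}BS^{-1/2}\|\le1/(16q)$, then $D_\Lambda(S+B,S)\approx Q[B]\lesssim\mathcal K_S[B]$.*

*iii) If $t_0I\preceq S\preceq t_0^{-1}I$ and $\|\Omega\|\le\eta^4$, then for all $y\in\mathbb R^m$,*
$$\|S^{-1/2}B(y)S^{-1/2}\|\le12k^2\big(4Q[B(y)]+e^{-q/4}|y|^2\big)^{1/2}.$$

*Proof.* i) and ii). At the minimizer, the gradient of $\Xi$ is $-W_t$ in the variable $S+tI$ and zero in $(G,\Sigma)$. Let $S+B\succ0$ and $\Delta_t=\log(I+\tilde B_t)$. Geodesic convexity gives
$$\Lambda(S+B)\ge\Lambda(S)-\sum_t\langle W_t,\Delta_t\rangle\ge\Lambda(S)-\langle\Omega,B\rangle .\tag{3.3}$$
This proves i). Together with (2.2) it gives $D_\Lambda\ge\frac13Q[B]$ in ii).

For the upper bound we keep $G$ and move each $\Sigma_{tT}$ along the geodesic with coordinates $\Delta_T$. Abbreviate $U=U_{tT}$. Since $t\operatorname{tr}_m\Pi'_{tT}=TU$, Lemma 2.2 shows that $t\vartheta_q(N_{tT})$ changes by at most
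$$-t\langle\Pi_{tT},\Delta_t\rangle-T\langle U,\Delta_T\rangle+12q\big(t\operatorname{tr}\Pi_{tT}\Delta_t^2+T\operatorname{tr}U\Delta_T^2\big).$$

The new distance term involves $d(e^{U/2}e^{\Delta_T}e^{U/2},e^{\Delta_T})$. Let $x_i$ be the eigenvalues of $\Delta_T$, and work in its eigenbasis. The curve $\tau\mapsto e^{\tau U/2}e^{\Delta_T}e^{\tau U/2}$ has constant squared speed
$$\sum_{i,j}U_{ij}^2\cosh^2\frac{x_i-x_j}2\le\|U\|_F^2+\tfrac12\|U\Delta_T-\Delta_TU\|_F^2\le\|U\|_F^2+4q\operatorname{tr}U\Delta_T^2 .$$
Summing over all pairs gives
$$\Lambda(S+B)\le\Lambda(S)-\sum_t\langle W_t,\Delta_t\rangle+14q\sum_t\operatorname{tr}W_t\Delta_t^2.$$
By (2.2), $D_\Lambda\lesssim Q[B]$. Finally $Q[B]\lesssim\sum_tt\|\tilde B_t\|_F^2\le2\mathcal K_S[B]$, because the integrand of $\mathcal K_S$ is decreasing.

iii) Let $B=B(y)$ and $u=G^{1/2}y$. We first bound $|u|$. Put $\psi(x)=\pi_q(x)/x$. Then $\Pi'=N^{\mathsf T}\psi(NN^{\mathsf T})N$ and $\psi\le2\pi_q+2^{1-q}$. The matrix $N_y$ in (3.1) satisfies $N_yN_y^{\mathsf T}\preceq\tilde B_t^2$, since $U_{tT}\succeq0$ and $R_T\preceq R_t$. Hence
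$$q^{-1}u^{\mathsf T}U_0u=u^{\mathsf T}M_0u\le2Q[B]+2^{1-q}k^2t_0^{-1}|y|^2 .$$
For $x\ge0$ we have $1\le2x/q+e^{q/2-x}$. Since $G^{-1}=e^{qI-U_0}$, this gives
$$|u|^2\le2q^{-1}u^{\mathsf T}U_0u+e^{-q/2}|y|^2\le4Q[B]+e^{-q/4}|y|^2 .$$

Now apply Lemma 2.3 with $a=\max(N_{tT}N_{tT}^{\mathsf T},I)^{-1/2}$, defined by functional calculus, and $b=e^{-U_{tT}/2}$. By (3.1),
$$\|aR_t^{1/2}BR_T^{1/2}b\|\le\|aN_{tT}\|\,|u|\le|u|.$$
Moreover $(I-a)^2\preceq2\Pi_{tT}$ and $(I-b)^2\preceq U_{tT}$. Both $tR_t^{1/2}\Pi_{tT}R_t^{1/2}$ and $TR_T^{1/2}U_{tT}R_T^{1/2}$ are dominated by $\Omega$. So the other two hypotheses of Lemma 2.3 follow from $2\|\Omega\|\le\eta^2$. □

## 4 Weighted analytic centers

Fix a feasible point $X_0$ of (P). Let $J$ be a symmetric orthogonal matrix that commutes with $X_0$ and satisfies $JX_0\succeq0$. Put $J_\pm=(I\pm J)/2$. For $Z\in\mathbb S^n$ define
$$Z^d:=\tfrac12(Z+JZJ),\qquad Z^o:=Z-Z^d,\qquad\bar Z:=JZ^d+Z^o=Z-2J_-ZJ_- .$$
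The map $Z\mapsto\bar Z$ changes the sign of one diagonal block. It is a self-adjoint involution that preserves the Frobenius norm. We apply Section 3 to an orthonormal basis of $\{\bar h:h\in L^\perp\}$.

Let $g(Z):=\|Z\|_1-\langle J,Z\rangle$. Since $\|2X_0-J\|\le1$, we have
$$\delta(X_0,Z)=g(Z)+\langle J-X_0,Z\rangle,\qquad0\le g(Z)\le2\delta(X_0,Z).\tag{4.1}$$

**Definition 4.1.** A matrix $Y$ is *admissible* for $Z$ if $Y\succ0$ and $S:=\bar Z+Y\succ0$. In this case we put $P:=(S+Y)^d$ and
$$f(Z,Y):=\langle J-X_0,Z\rangle+[Z^o]_P^2+\mathcal E(Y)+c\operatorname{tr}Y+K\operatorname{Mix}(S,Y/K)+K\Lambda(S).$$
Let $F(Z):=\inf_Yf(Z,Y)$. The minimizer of $F$ on $C+L^\perp$ is the *weighted analytic center* associated with $X_0$.

Every term of $f$ is jointly convex. Put
$$\Theta:=\mathcal L_P^{-1}Z^o,\qquad\Omega':=\log(S+Y/K)-\log S\succeq0 .$$
Since $Z^o=S^o-Y^o$, we have $\pm Z^o\preceq P$. The map $\mathcal L_P^{-1}$ preserves order, so $\|\Theta\|\le\frac12$. The matrix $\Theta$ is block off-diagonal, and $\Theta^2$ is block diagonal. Differentiation gives
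$$\nabla_Yf=\log Y+cI-4\Theta^2-K(\Omega+\Omega')-\big(\log(S+Y/K)-\log(Y/K)\big),\tag{4.2}$$
$$\nabla_Zf=J-X_0+E,\qquad E:=2\Theta-\overline{2\Theta^2+K\Omega+K\Omega'} .\tag{4.3}$$

**Lemma 4.2.** *i) If $Y$ is admissible for $Z$, then $g(Z)\le4\operatorname{tr}Y+[Z^o]_P^2$.*

*ii) Let $Z=Z_+-Z_-$ be the decomposition into positive and negative parts, and put*
$$S_Z:=Z_++JZ_-J,\qquad Y_Z:=2J_-Z_+J_-+2J_+Z_-J_+ .$$
*Then $\bar Z=S_Z-Y_Z$ and $\operatorname{tr}Y_Z=g(Z)$. Every block off-diagonal $X\in\mathbb S^n$ satisfies*
$$2\langle X,Z\rangle-2\langle X^2,S_Z\rangle\le g(Z).\tag{4.4}$$

*Proof.* i) Let $\|X\|\le1$ and write $X^d=J(I-M)$. Then $M$ is block diagonal and $0\preceq M\preceq2I$. The block diagonal part of $X^2\preceq I$ gives $(X^o)^2\preceq2M$. Since $JZ^d=P-2Y^d$,
$$\langle X-J,Z\rangle=\langle X^o,Z^o\rangle-\langle M,P\rangle+2\langle M,Y\rangle\le\langle X^o,Z^o\rangle-\tfrac12\operatorname{tr}P(X^o)^2+4\operatorname{tr}Y .$$
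Apply (2.1) to $X^o/2$ and maximize over $X$.

ii) The two identities follow by expanding the definitions. Both sides of (4.4) are additive over the spectral decomposition of $Z$. Up to replacing $(Z,J,X)$ by $(-Z,-J,-X)$, it suffices to take $Z=uu^{\mathsf T}$. With $u_\pm=J_\pm u$, the left side is
$$4\langle Xu_+,u_-\rangle-2|Xu_+|^2-2|Xu_-|^2\le2|u_-|^2=g(Z).\qquad\square$$

For fixed $Z$ let $\omega(Y):=\mathcal E(S)+\mathcal E(Y)$.

**Lemma 4.3.** *At all admissible $Y$ we have $\nabla^2_Yf\approx\nabla^2\omega$ as quadratic forms.*

*Proof.* In the direction $\Delta$, the Hessian of $Y\mapsto\operatorname{Mix}(S,Y/K)$ is
$$\mathcal K_S[\Delta]+K^{-1}\mathcal K_Y[\Delta]-(1+K^{-1})^2\mathcal K_{S+Y/K}[\Delta].$$
It is nonnegative and at least $\mathcal K_S[\Delta]-4K\mathcal K_Y[\Delta]$. Retaining $1/(8K)$ times this Hessian, together with that of $\mathcal E(Y)$, gives
$$\nabla_Y^2f\ge\tfrac12\mathcal K_Y+\tfrac1{8K}\mathcal K_S.$$

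For the upper bound, Proposition 3.4 ii) covers $\Lambda$, so only $[Z^o]_P^2$ remains. Its Hessian is $8[\mathcal L_\Theta\Delta^d]_P^2$. In an eigenbasis of $P$, the matrix $P^{1/2}\Theta P^{-1/2}$ arises from the contraction $P^{-1/2}Z^oP^{-1/2}$ by the multiplier of Proposition 2.1 iv). Hence
$$\|P^{1/2}(\Theta V+V\Theta)\|_F\lesssim\|P^{1/2}V\|_F\qquad\text{for all }V\in\mathbb S^n.$$
The norm $\sqrt2\|P^{1/2}V\|_F$ is dual to $[\,\cdot\,]_P$, and $\mathcal L_\Theta$ is self-adjoint. Since $P$ is block diagonal and $P\succeq Y^d\succeq Y/2$, we conclude that
$$[\mathcal L_\Theta\Delta^d]_P^2\lesssim[\Delta^d]_P^2\le[\Delta]_P^2\le\mathcal K_Y[\Delta].\qquad\square$$

**Proposition 4.4.** *For every $Z$ the infimum defining $F(Z)$ is attained at a unique admissible $Y$, and $F$ is smooth and convex. If $\|Z\|_1\le e^\ell$, then the following hold.*

*i) Every admissible $Y$ satisfies $f(Z,Y)\ge\delta(X_0,Z)+\operatorname{tr}Y-1$. Moreover $f(Z,Y_Z+I/n)\lesssim\delta(X_0,Z)+m$.*

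*ii) At the minimizing $Y$,*
$$e^{-c}I\preceq Y\preceq e^{2\ell}I,\qquad t_0I\preceq S\preceq t_0^{-1}I,\qquad K(\Omega+\Omega')\preceq(c+2\ell)I .$$
*In particular $\|\Omega\|,\|\Omega'\|\le\eta^4$.*

*iii) At the minimizing $Y$ we have $Y\preceq12k^2K\,S$.*

*Proof.* Let $\tau=\operatorname{tr}Y$. We have $\mathcal E(Y)\ge\tau\log(\tau/(en))$ and
$$\mathcal E(S+Y/K)-\mathcal E(S)\le K^{-1}\tau\log(\|Z\|_F+2\tau).$$
Therefore
$$\mathcal E(Y)+c\tau+K\operatorname{Mix}(S,Y/K)\ge\tau\big(c+2\log\tau-\log(e^2n^2K)-\log(\|Z\|_F+2\tau)\big).\tag{4.5}$$
So $f(Z,\cdot)$ is coercive. By Lemma 4.3 it is a positive multiple of $\omega$ plus a convex function, so its slope is infinite at the boundary. The minimizer is thus admissible and unique, and it depends smoothly on $Z$.

i) By the choice of $C_1$, the right side of (4.5) is at least $5\tau-1$. The lower bound follows from Lemma 4.2 i), (4.1) and $\Lambda\ge0$.

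For $Y=Y_Z+I/n$ we have $\tau=g(Z)+1$ and $P\succeq S_Z^d$. The maximum in (2.1) is attained at the block off-diagonal matrix $\Theta$, so (4.4) gives $[Z^o]_P^2\le g(Z)$. Now use $\mathcal E(Y)\le\tau\log\tau$, $\operatorname{Mix}\le0$, Lemma 3.2 and (4.1).

ii) Part i) gives $\operatorname{tr}Y\le e^{2\ell}$. The expression (4.2) vanishes, and each term subtracted in it is positive semidefinite. Hence
$$0\preceq K(\Omega+\Omega')\preceq\log Y+cI\preceq(c+2\ell)I.$$
Since $K=\ell^{10}$ and $\eta^{-4}=O(\ell^8)$, the norm bounds follow. Finally $\log S\succeq\log(Y/K)-\Omega'$, which gives the lower bound on $S$. The upper bound follows from $S=\bar Z+Y$.

iii) For $s>0$ let
$$\Gamma_s:=s(S+sI)^{-1}-s(S+Y/K+sI)^{-1}\succeq0.$$
Then $\Omega'=\int_0^\infty\Gamma_s\,ds/s$. The derivative of $\Gamma_s$ with respect to $\log s$ is a difference of two matrices between $0$ and $\frac14I$. So if $v^{\mathsf T}\Gamma_tv=x$ for a unit vector $v$, then $v^{\mathsf T}\Omega'v\ge4x^2$. This shows that $\|\Gamma_t\|\le\eta^2$.

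Apply Lemma 2.3 to $B=Y/K$, with $a=(I+\tilde B_t)^{-1}$ and $b=I$. We have
$$\|aR_t^{1/2}BR_T^{1/2}\|\le\|a\tilde B_t\|\le1,\qquad\Gamma_t=(tR_t)^{1/2}(I-a)(tR_t)^{1/2}.$$
Since $(I-a)^2\preceq I-a$, the hypotheses hold with $\alpha=1$. □

At the minimizing $Y$ we define a local norm on $L^\perp$ by
$$\|h\|_Z^2:=[\,h^o-\mathcal L_\Theta\bar h^d\,]_P^2+K\big(\mathcal K_S[\bar h]-\mathcal K_{S+Y/K}[\bar h]\big)+K\,Q[\bar h].\tag{4.6}$$
The next theorem takes the place of self-concordance.

**Theorem 4.5.** *There is a number $\kappa=\ell^{O(1)}$, $\kappa\ge2$, such that the following holds whenever $\|Z\|_1\le e^{\ell/2}$. Every $h\in L^\perp$ satisfies $\|h\|_Z^2\ge e^{-q/4}\|h\|_F^2$. If $\|h\|_Z\le1/\kappa$, then $\|h\|_1\lesssim\|Z\|_1+m$ and*
$$\kappa^{-1}\|h\|_Z^2\le D_F(Z+h,Z)\le\kappa\|h\|_Z^2 .\tag{4.7}$$

*Proof.* Let $Y$ be the minimizer at $Z$ and let $B=\bar h$. Extend the notation $R_s,\tilde B_s$ to all $s>0$. Put $N_s=R_s^{1/2}(Y/K)^{1/2}$ and $\Pi_s=\pi_1(N_sN_s^{\mathsf T})$.

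*Step 1: the local norm controls the relative size of $B$.* In an eigenbasis of $\Pi_s$, with eigenvalues $p_i$, the integrand of $\mathcal K_S[B]-\mathcal K_{S+Y/K}[B]$ is
$$\sum_{i,j}(p_i+p_j-p_ip_j)(\tilde B_s)_{ij}^2.$$
It lies between $\operatorname{tr}\Pi_s\tilde B_s^2$ and twice this value. For $s\le1$, Proposition 4.4 ii) gives $\Pi_s\succeq\frac1{2K}e^{-c-3\ell}I$ and $\|\tilde B_s\|_F\ge e^{-3\ell}\|h\|_F$. Thus $\|h\|_Z^2\ge e^{-q/4}\|h\|_F^2$.

Proposition 3.4 iii) now gives
$$\|S^{-1/2}BS^{-1/2}\|\le12\sqrt5\,k^2\|h\|_Z.$$
From here on let $\|h\|_Z\le1/\kappa$, with $\kappa$ so large that this is at most $1/(16q)$. Then
$$\|h\|_1\le3\|B\|_1\le3\operatorname{tr}S\lesssim\|Z\|_1+m.$$
In particular $\|Z+h\|_1\le e^\ell$.

*Step 2: the model for fixed $Y$.* Write $\mathcal D(h,Y'):=D_f((Z+h,Y'),(Z,Y))$. We claim that
$$\mathcal D(h,Y)\approx\|h\|_Z^2.\tag{4.8}$$
We compare the terms of $f$ with those of (4.6).

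- The term $[Z^o]_P^2$ contributes exactly $[h^o-\mathcal L_\Theta B^d]^2_{P+B^d}$, and $\frac12P\preceq P+B^d\preceq2P$.
- The term $K\Lambda$ is covered by Proposition 3.4 ii).
- As a function of $S$, the Hessian of $\operatorname{Mix}(S,Y/K)$ is the integral over $s$ of the Hessians of
$$\log\det(S+Y/K+sI)-\log\det(S+sI)=\vartheta_1(N_s).$$
By Lemma 2.2 with $\Delta'=0$ and by (2.2), the Bregman divergence of each of these functions is within constant factors of $\operatorname{tr}\Pi_s\tilde B_s^2$.

This proves (4.8). Since $\nabla_Yf(Z,Y)=0$, we have $D_F(Z+h,Z)=\min_{Y'}\mathcal D(h,Y')$. So (4.8) gives the upper bound in (4.7).

*Step 3: reoptimizing $Y$ cannot remove the curvature.* Let $Y_1$ be the minimizer at $Z+h$ and put $V=Y_1^{1/2}-Y^{1/2}$. The function $f-\mathcal E(Y)$ is convex, so
$$\|V\|_F^2\le D(Y_1\|Y)\le\mathcal D(h,Y_1).\tag{4.9}$$

We reflect $Y_1$ through $Y$. Let $\theta=24k^2K$ and $M=Y^{1/2}-\theta V$, and put
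$$Y_2:=(Y-Y/\theta)+M^2/\theta .$$
Then $\bar Z+Y_2=(S-Y/\theta)+M^2/\theta$. By Proposition 4.4 iii) this is positive definite, so $Y_2$ is admissible for $Z$. Lemma 4.3 and Proposition 2.1 ii), iii) give
$$\mathcal D(0,Y_2)\lesssim D_\omega(Y_2,Y)\le\frac2\theta D(M^2\|Y)\lesssim\|V\|_F^2 .\tag{4.10}$$
The logarithm in Proposition 2.1 iii) is $O(\ell)$ here, by Proposition 4.4 ii) at $Z$ and at $Z+h$.

The terms linear in $V$ cancel in the midpoint:
$$Y_3:=\tfrac12(Y_1+Y_2)=Y+\tfrac12(1+\theta)V^2.$$
By convexity, (4.9) and (4.10), we get $\mathcal D(h/2,Y_3)\lesssim\mathcal D(h,Y_1)$.

At the point $(Z+h/2,Y)$, the spectra of $Y$ and $S+B/2$ lie in $[e^{-O(\ell)},e^{O(\ell)}]$. So (4.2) and Proposition 3.4 i) give $\|\nabla_Yf\|\lesssim1$ there. Convexity in $Y$ yields
$$\mathcal D(h/2,Y)\le\mathcal D(h/2,Y_3)+\ell^{O(1)}\operatorname{tr}V^2\lesssim\mathcal D(h,Y_1)=D_F(Z+h,Z).$$
Now (4.8), applied to $h/2$, gives the lower bound in (4.7). □

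The gradient of $F$ supplies primal steps.

**Proposition 4.6.** *If $\|Z\|_1\le e^\ell$, then $\|X_0+\frac1{4c}\nabla F(Z)\|\le1$.*

*Proof.* We have $\nabla F=J-X_0+E$ by (4.3). For any $Z'\in\mathbb S^n$, Lemma 4.2 ii) and Proposition 4.4 ii) give
$$
\begin{aligned}
\langle E,Z'\rangle&=2\langle\Theta,Z'\rangle-\langle2\Theta^2+K\Omega+K\Omega',\,S_{Z'}-Y_{Z'}\rangle\\
&\le g(Z')+(\tfrac12+c+2\ell)\,g(Z')\le2c\,g(Z').
\end{aligned}
$$
This means that $\|J+E/(2c)\|\le1$. With $\beta=1/(4c)$ we have
$$X_0+\beta\nabla F=\tfrac12\big(J+E/(2c)\big)+J\big((1-\beta)JX_0-(\tfrac12-\beta)I\big).$$
Both summands have norm at most $\frac12$. □

## 5 Computing the targets

For a matrix $A$ with singular values $s_i$, let $\operatorname{clip}(A)$ be the matrix obtained by replacing each $s_i$ by $\min(s_i,1)$. For $w>0$ put
$$\Psi_w(A):=\langle A,\operatorname{clip}(A/w)\rangle=\sum_i\min(s_i^2/w,\,s_i).$$
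Then $w\|\operatorname{clip}(A/w)\|_F^2\le\Psi_w(A)$. For symmetric $A$ we also have $\operatorname{tr}|A|\operatorname{clip}(A/w)^2\le\Psi_w(A)$. By von Neumann's trace inequality,
$$-\langle A,\Delta\rangle-\frac w\lambda\|\Delta\|_F^2\le\lambda\,\Psi_w(A)\qquad\text{whenever }\|\Delta\|\le\lambda .\tag{5.1}$$

**Lemma 5.1.** *For any $S\succeq0$, the value $\Xi$ can be brought within $\zeta\in(0,\frac12)$ of its minimum in $\ell^{O(1)}\log(1/\zeta)$ matrix steps.*

*Proof.* Start at $U_{tT}=0$, $U_0=2qI$, and maintain $0\preceq U_\alpha\preceq2qI$. Let $A_\alpha=w_\alpha U_\alpha-M_\alpha$ be the gradients from (3.2). Then $M_\alpha\preceq2qw_\alpha I+|A_\alpha|$.

Consider a geodesic step with $\|\Delta_\alpha\|\le1/(16q)$. Apply Lemma 2.2 with $\Delta'=\Delta_0\otimes I+I\otimes\Delta_{tT}$, and use the Hessian bound for $\frac12d^2$. This shows that $\Xi$ changes by at most
$$\sum_\alpha\Big(\langle A_\alpha,\Delta_\alpha\rangle+O(q^2)\operatorname{tr}\big(w_\alpha I+|A_\alpha|\big)\Delta_\alpha^2\Big).$$
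Take $\Delta_\alpha=-\sigma\operatorname{clip}(A_\alpha/w_\alpha)$, where $\sigma$ is a small constant times $q^{-2}$. Then $\Xi$ decreases by at least $\frac\sigma2\sum_\alpha\Psi_{w_\alpha}(A_\alpha)$. Afterwards truncate as in Lemma 3.2.

The geodesic to the minimizer has coordinates of norm at most $2q$, since both endpoints lie in the same order interval. Strong convexity and (5.1) bound the current error by $2q\sum_\alpha\Psi_{w_\alpha}(A_\alpha)$. So each iteration reduces the error by the factor $1-\sigma/(4q)$. The initial error is at most $2qm+1$.

The matrices $N_{tT}N_{tT}^{\mathsf T}$ and the partial traces of $\Pi'=N^{\mathsf T}\psi(NN^{\mathsf T})N$ take $O(1)$ matrix steps for each pair of scales. □

**Lemma 5.2.** *Let $\lambda\ge\ell$, $\|Z\|_1\le e^\ell$, and $\xi\in\mathbb S^n$ with $\|\xi\|\le\lambda$. There is an admissible $Y$ with $\nabla\omega(Y)=\xi$. It can be computed to accuracy $\zeta\in(0,\frac12)$ in $\lambda^{O(1)}\log(1/\zeta)$ matrix steps.*

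*Proof.* Let
$$\phi(X)=\operatorname{tr}e^{\xi/2+X}+\operatorname{tr}e^{\xi/2-X}-\langle\bar Z,X\rangle.$$
At its minimizer, $Y=e^{\xi/2-X}$ and $S=e^{\xi/2+X}$ satisfy $S-Y=\bar Z$ and $\log S+\log Y=\xi$, as required.

On the set $\{\phi\le\phi(0)\}$ we have $\|X\|=O(\lambda)$. So the spectrum of $N:=e^{\xi/2+X}+e^{\xi/2-X}$ lies in $[e^{-O(\lambda)},e^{O(\lambda)}]$. The Golden-Thompson inequality gives
$$D_\phi(X+\Delta,X)\le\operatorname{tr}N\Delta^2\qquad\text{for }\|\Delta\|\le1.$$
Klein's principle and the inequality $e^u-1-u\ge u^2/(2+|u|)$ give
$$D_\phi(X+\Delta,X)\ge\frac{\operatorname{tr}N\Delta^2}{O(\lambda)}\qquad\text{if }X+\Delta\text{ is the minimizer}.$$

Group the eigenvalues of $N$ into $O(\lambda)$ dyadic intervals $[2^a,2^{a+1})$. Split $\Delta$ and $A=\nabla\phi(X)$ into the corresponding blocks, and put $w_{ab}=2^{\max(a,b)}$. Up to a factor $2$,
$$\operatorname{tr}N\Delta^2=\sum_{a,b}w_{ab}\|\Delta_{ab}\|_F^2.$$
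Take $\Delta_{ab}=-\sigma\operatorname{clip}(A_{ab}/w_{ab})$, where $\sigma$ is a small constant times $1/\lambda$. This step is symmetric and has norm at most $1$. It decreases $\phi$ by at least $\frac\sigma2\sum\Psi_{w_{ab}}(A_{ab})$. By (5.1), the current error is at most $O(\lambda)\sum\Psi_{w_{ab}}(A_{ab})$.

Hence the error decreases by a factor $1-1/O(\lambda^2)$ per iteration, from an initial value $e^{O(\lambda)}$. The lower bound on $D_\phi$, with the roles of the two points exchanged, converts this into a bound on the distance to the minimizer. □

**Proposition 5.3.** *Let $b\ge1$ be a constant and $\|Z\|_1\le e^\ell$. Then $\nabla F(Z)$ and the matrix of the quadratic form (4.6) can be computed to accuracy $\exp(-\ell^b)$ in $\ell^{O(1)}$ matrix steps, where the exponent depends on $b$.*

*Proof.* By Lemma 4.3 there is $\lambda_0=\ell^{O(1)}$ with
$$\lambda_0^{-1}\nabla^2\omega\preceq\nabla_Y^2f\preceq\lambda_0\nabla^2\omega.$$
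Starting at $Y_0=Y_Z+I/n$, we iterate
$$\xi_{j+1}=\xi_j-\lambda_0^{-1}\nabla_Yf(Z,Y_j),\qquad\xi_j=\nabla\omega(Y_j).$$
This is the Bregman gradient method for a relatively smooth and relatively strongly convex function [2, 15]. Its values are nonincreasing, and its three-point inequality gives
$$D_\omega(Y^*,Y_j)\le(1-\lambda_0^{-2})^jD_\omega(Y^*,Y_0)$$
for the minimizer $Y^*$. Here $D_\omega(Y^*,Y_0)\le e^{O(\ell)}$. By Proposition 2.1 iii), $\ell^{O(1)}$ iterations give the required accuracy.

By Proposition 4.4 i), $\operatorname{tr}Y_j\le e^{2\ell}$ throughout. Hence $\xi_j\preceq O(\ell)I$, and $\nabla_Yf\preceq O(\ell)I$ by (4.2). It follows that $\|\xi_j\|=O((j+1)\ell)\le\ell^{O(1)}$. Each iteration can therefore be carried out by Lemmas 5.1 and 5.2.

It remains to account for the errors of these inner computations. Along the exact trajectory, all spectra lie between $\exp(-\ell^{O(1)})$ and $\exp(\ell^{O(1)})$. By Lemma 4.3, the map $\xi_j\mapsto\xi_{j+1}$ has Lipschitz constant $\exp(\ell^{O(1)})$ near this trajectory. By strong convexity of $\Xi$, the same kind of bound controls the targets in terms of $S$ and of the square root of the error in Lemma 5.1. So the total amplification of errors is $\exp(\ell^{O(1)})$, and it suffices to call both lemmas with $\log(1/\zeta)=\ell^{O(1)}$.

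Finally, (4.6) consists of $O(k)$ Gram matrices of $m$ vectors in $\mathbb R^{n^2}$, each obtained by matrix products and an entrywise scaling. □

## 6 Target directions and the algorithm

Let $H_Z$ be the operator on $L^\perp$ that represents (4.6), and let $\|\cdot\|_Z^*$ be the dual norm. In the next two results all gradients are projected onto $L^\perp$. Put $\gamma:=\frac12\kappa^{-3}$. We first argue with exact quantities and treat errors at the end.

**Lemma 6.1.** *Let $\Phi$ be the sum of $F$ and a linear function, restricted to $C+L^\perp$. Suppose that $\|Z\|_1\le e^{\ell/4}$ and $\nu:=\|\nabla\Phi(Z)\|_Z^*\le\gamma$. Then*
$$\frac{\nu^2}{4\kappa}\le\Phi(Z)-\min\Phi\le\frac{\kappa\nu^2}4 .$$
*Starting from $Z$, each step along the* target direction,
$$Z\leftarrow Z-(2\kappa)^{-1}H_Z^{-1}\nabla\Phi(Z),$$
*reduces $\Phi-\min\Phi$ by the factor $1-\kappa^{-2}$.*

*Proof.* Consider any point where Theorem 4.5 applies, with dual gradient norm $\nu'$. By the upper bound in (4.7), the error at this point is at least $\min(\nu'^2/(4\kappa),1/\kappa)$. If $\nu'\le2$, the stated step decreases $\Phi$ by at least $\nu'^2/(4\kappa)$.

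If $\nu'\le\frac12\kappa^{-2}$, the lower bound in (4.7) shows that $\Phi$ is larger on the local sphere of radius $1/\kappa$ than at its center. The sublevel set then lies inside this sphere, and the error is at most $\kappa\nu'^2/4$.

Applied at the starting point, this gives the displayed inequalities. It also shows that all points of smaller value have nuclear norm at most $e^{\ell/2}$, so Theorem 4.5 applies to them. Their error is at most $\kappa\gamma^2/4$, which forces $\nu'\le\kappa\gamma=\frac12\kappa^{-2}$. The claimed contraction follows. □

**Proposition 6.2.** *Let $Z_0\in C+L^\perp$ satisfy $F(Z_0)\lesssim m$. Suppose that all $Z\in C+L^\perp$ with $F(Z)\le F(Z_0)$ satisfy $\|Z\|_1\le e^{\ell/4}$. Then the weighted analytic center is reached after $\sqrt m\,\ell^{O(1)}$ applications of Lemma 6.1.*

*Proof.* Let $A=\nabla F(Z_0)$. For $0\le s\le1$ let $Z(s)$ minimize $\Phi_s=F-s\langle A,\cdot\rangle$ on $C+L^\perp$. Then $Z(1)=Z_0$. For $s'<s$, comparing the two minimizers gives
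$$F(Z(s))-F(Z(s'))\ge s'\langle A,Z(s)-Z(s')\rangle\ge0 .\tag{6.1}$$
So the whole path lies in the given sublevel set.

At $Z(s)$, put $\alpha=\|A\|^*_{Z(s)}$. If $s\alpha\le\gamma$, pass to $s'=0$ and stop. Otherwise pass to $s'=s-\sigma$, where $\sigma=\min(s/2,\gamma/\alpha)$. In both cases Lemma 6.1 applies to $\Phi_{s'}$ at $Z(s)$.

By Proposition 4.6 and Theorem 4.5, $\alpha\le e^{O(\ell)}$. So $s\ge e^{-O(\ell)}$ until the last step, and the ratios $\sigma/s$ sum to $O(\ell)$. In particular there are $O(\ell)$ steps with $\sigma=s/2$.

In each of the other $N$ steps, Lemma 6.1 gives
$$\frac{\gamma^2}{4\kappa}\le\Phi_{s'}(Z(s))-\Phi_{s'}(Z(s'))\le\sigma\langle A,Z(s)-Z(s')\rangle .$$
By (6.1), $F$ decreases in such a step by at least $(s/\sigma)\gamma^2/(8\kappa)$. By Proposition 4.4 i), the total decrease is at most $F(Z_0)+1\lesssim m$. The Cauchy-Schwarz inequality yields
$$N^2\le\Big(\sum\frac\sigma s\Big)\Big(\sum\frac s\sigma\Big)\lesssim m.\qquad\square$$

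*Proof of Theorem 1.1.* The algorithm proceeds in phases, starting from the pair $(X^\circ,C)$, whose gap is at most $2\|C\|_1$. Let $(X_0,Z_0)$ be the current feasible pair, and suppose that its gap exceeds $\epsilon\|C\|_1$. Construct $F$ from $X_0$.

By Proposition 4.4 i) there is a number $\mu=m\,\ell^{O(1)}$, independent of $X_0$, with $F(0)+1\le\mu/4$. Rescale $C$ and $Z_0$ so that $\delta(X_0,Z_0)=\mu$. Then $\|C\|_1\le\mu/\epsilon$. Every $Z\in C+L^\perp$ satisfies
$$r\|Z\|_1\le\delta(X^\circ,Z)=\delta(X_0,Z)+\langle X_0-X^\circ,C\rangle\le\delta(X_0,Z)+2\mu/\epsilon .$$
Together with Proposition 4.4 i), this gives $F(Z_0)\lesssim m$. It also shows that every $Z\in C+L^\perp$ with $F(Z)\le F(Z_0)$ and $\|Z\|_1\le e^\ell$ satisfies $\|Z\|_1\le e^{\ell/4}$. By convexity, the whole sublevel set satisfies this bound.

Compute the weighted analytic center $Z_1$ by Proposition 6.2. Then $\nabla F(Z_1)\in L$. By Proposition 4.6, the point
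$$X_1:=X_0+\frac1{4c}\nabla F(Z_1)$$
is feasible for (P). Since $Z_0-Z_1\in L^\perp$ and $F$ is convex,
$$\langle\nabla F(Z_1),Z_0\rangle=\langle\nabla F(Z_1),Z_1\rangle\ge F(Z_1)-F(0)\ge\delta(X_0,Z_1)-\mu/4 .$$
Consequently,
$$\delta(X_0,Z_1)\le\frac\mu2\qquad\text{or}\qquad\delta(X_1,Z_0)\le\Big(1-\frac1{16c}\Big)\mu .$$
We keep the better of these two pairs. After $O(\ell^2)$ phases the gap is at most $\epsilon\|C\|_1$.

It remains to replace exact by computed quantities. Use Proposition 5.3 with $b=2$. Since $H_Z\succeq e^{-O(\ell)}I$, the computed metric is within a factor $2$ of $H_Z$. So Theorem 4.5 holds for it after enlarging $\kappa$ by a constant factor.

Run each iteration of Lemma 6.1 for $\ell^{O(1)}$ steps, until the remaining error is $\exp(-\Omega(\ell^2))$. Gradient errors and centering errors then enter the inequalities above only as additive terms of this size. They do not accumulate, because each center is recomputed to full accuracy. They are negligible against the guaranteed decreases, which are at least $\ell^{-O(1)}$.

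At the end of a phase, project the computed gradient onto $L$. The resulting $X_1$ satisfies the equations exactly, and $\|X_1\|\le1+\zeta$ with $\zeta=\exp(-\Omega(\ell^2))$. The point $(1-\zeta/r)X_1+(\zeta/r)X^\circ$ is exactly feasible, and its gap differs negligibly from that of $X_1$.

In total there are $O(\ell^2)$ phases. Each computes $\sqrt m\,\ell^{O(1)}$ centers, and each center takes $\ell^{O(1)}$ matrix steps. □

*Proof of Corollary 1.2.* i) Replace each matrix $A$ by $\begin{pmatrix}0&A\\A^{\mathsf T}&0\end{pmatrix}$, which doubles the nuclear norm. Apply Theorem 1.1 with $X^\circ=0$ and $r=1$.

ii) Let $s_j(\cdot)$ denote the sum of the $j$ largest eigenvalues. Then
$$2s_j(Z)-\operatorname{tr}Z=\max\{\langle X,Z\rangle:\|X\|\le1,\ \operatorname{tr}X=2j-n\}.$$
Take $L^\perp=\operatorname{span}\{I,A_1,\dots,A_m\}$, $X^\circ=(2j/n-1)I$ and $r=2/n$. Every primal value is a lower bound on $2s_j(C+\sum_i y_iA_i)-\operatorname{tr}C$ for all $y$. The dual value of $C+\sum_i y_iA_i+\tau I$ is an upper bound on this quantity for that particular $y$. So Theorem 1.1 applies. □
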